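\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\law}{\xrightarrow{law}}

\begin{document}

\title[Moment estimators for a long memory AR(1) model]
{A short proof of the limit theorems for moment estimators in an AR(1) model with long memory Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lu's theorems on the moment estimators of the two parameters of an AR(1) model with long memory Gaussian noise. The strong consistency, the asymptotic normality and the asymptotic independence of the estimators are all deduced from a single one-dimensional Gaussian integral. No spectral density, ergodic theorem, Breuer--Major theorem or fourth moment theorem is used. The proof extends the limit law of the intercept estimator from $H<\frac34$ to all $H\in(\frac12,1)$, and it restores a constant factor in its variance.
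\end{abstract}
\maketitle

\section{Introduction}

Let $\xi=(\xi_t,t\in\mathbb Z)$ be a centered stationary Gaussian sequence, and suppose that we observe $X_1,\dots,X_n$ from the autoregression
\begin{equation}\label{model}
X_t=\alpha+\theta X_{t-1}+\xi_t,\quad t\ge1,\qquad X_0=0,
\end{equation}
where $\alpha\in\mathbb R$ and $\theta\in(0,1)$ are unknown. Least squares is the classical method for martingale difference noise \cite{LW}, but it is in general inconsistent for correlated noise; see \cite{BCK}, where maximum likelihood is studied instead. For long memory noise and $\alpha=0$, Chen, Tian and Li \cite{CTL} estimated $\theta$ from the empirical second moment. Lu \cite{Lu} treated an unknown $\alpha$ and proved that the two moment estimators are strongly consistent and jointly asymptotically normal.

The work lies in controlling the sum and the sum of squares of the stationary solution together. The proof in \cite{Lu}, with the parts it takes from \cite{CTL}, finds the covariance asymptotics through the spectral density. It then uses the ergodicity of Gaussian sequences for consistency, the Breuer--Major theorem \cite{BM} for the sum of squares, and the multivariate fourth moment theorem \cite{PT} for the joint law. The joint law of the two sums is also a case of a theorem of Bai and Taqqu \cite[Theorem 3.6]{BT}, proved with multiple Wiener--It\^o integrals. Recent work on the continuous-time model \cite{Dou} likewise uses ergodicity and Wiener chaos. For a sum of squares alone there is a well-known elementary method, which is the closest to ours: diagonalize the covariance matrix and bound its eigenvalues by its absolute row sums. A concentration inequality then gives almost sure convergence, and Lindeberg's theorem gives normality; see B\'egyn \cite{Beg} and Viitasaari \cite[Section 2]{Vii}.

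In this paper, we keep that diagonalization and replace all the limit theorems just named by one estimate, Lemma~\ref{key}. It says that the logarithm of the joint Laplace transform of the two sums is half the variance, up to a relative error that does not depend on the linear part. A joint application of Lindeberg's theorem would need the coefficients of the linear part to be uniformly small, which is a condition on the eigenvectors. Here nothing about the eigenvectors is needed. The Gaussian integral behind the lemma is classical, and upper bounds on it are the basis of the deviation inequalities of Laurent and Massart \cite{LM} and Bechar \cite{Bec}. Our contribution is the observation that the two-sided bound proves all of Lu's statements at once.

The assumption on the noise is that of \cite{Lu}.

\begin{hyp}\label{hyp}
There are $c>0$ and $H\in(\frac12,1)$ such that
\[
R_\xi(k):=E(\xi_0\xi_k)\sim c\,|k|^{2H-2},\quad |k|\to\infty.
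\]
\end{hyp}

Put $\mu=\alpha/(1-\theta)$ and $Y_t=\sum_{j\ge0}\theta^j\xi_{t-j}$. The sequence $Y$ is centered, stationary and Gaussian, and $Y_t=\theta Y_{t-1}+\xi_t$. Hence the solution of \eqref{model} is
\begin{equation}\label{solution}
X_t=\mu+Y_t+\theta^t\zeta,\qquad \zeta=-\mu-Y_0.
\end{equation}
Write $R_Y(k)=E(Y_0Y_k)$ and
\[
f(\theta)=E(Y_0^2)=\sum_{i,j\ge0}\theta^{i+j}R_\xi(i-j).
\]
This power series converges for $|\theta|<1$, so $f$ is smooth. With $\bar X=\frac1n\sum_{t=1}^nX_t$ and $s_n^2=\frac1n\sum_{t=1}^n(X_t-\bar X)^2$, the estimators are
\begin{equation}\label{estimators}
\hat\theta_n=f^{-1}(s_n^2),\qquad \hat\alpha_n=(1-\hat\theta_n)\bar X.
\end{equation}
As in \cite{Lu}, this definition presupposes that $f$ is one-to-one on $(0,1)$, and we assume so throughout; see Remark~\ref{inverse}. Then $f^{-1}$ is continuous on the open interval $J=f((0,1))$. When $s_n^2\notin J$, we give $\hat\theta_n$ any fixed value.

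\begin{thm}\label{consistent}
Under Hypothesis~\ref{hyp}, $\hat\theta_n\to\theta$ and $\hat\alpha_n\to\alpha$ almost surely as $n\to\infty$.
\end{thm}

\begin{thm}\label{normal}
Assume Hypothesis~\ref{hyp} and $f'(\theta)\ne0$, and put
\[
\sigma_H^2=2\sum_{k\in\mathbb Z}R_Y^2(k),\qquad \sigma_1^2=\frac{c}{H(2H-1)}.
\]
The following hold as $n\to\infty$.
\begin{enumerate}
\item If $H<\frac34$, then $\sigma_H^2<\infty$ and
$\sqrt n(\hat\theta_n-\theta)\law\mathcal N\big(0,\sigma_H^2/[f'(\theta)]^2\big)$.
\item For every $H\in(\frac12,1)$, we have
$n^{1-H}(\hat\alpha_n-\alpha)\law\mathcal N(0,\sigma_1^2)$.
\item If $H<\frac34$, then
\[
\big(\sqrt n(\hat\theta_n-\theta),\,n^{1-H}(\hat\alpha_n-\alpha)\big)\law\mathcal N_2(0,\Sigma),
\qquad
\Sigma=\begin{pmatrix}\sigma_H^2/[f'(\theta)]^2&0\\0&\sigma_1^2\end{pmatrix}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
In \cite{Lu}, part (2) is stated for $H<\frac34$, with variance
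\[
\frac{B(2H-1,2-2H)\sin(2\pi H-\pi)}{\pi H(2H-1)}.
\]
By Euler's reflection formula this equals $1/[H(2H-1)]$, which is our $\sigma_1^2$ for $c=1$. For other values of $c$, the factor $c$ must be included.
\end{remark}

\begin{remark}\label{inverse}
The two conditions on $f$ are needed to state the results of \cite{Lu}, which invert $f$ and divide by $f'(\theta)$. Both hold when $R_\xi\ge0$, since then $f'(\theta)\ge2\theta R_\xi(0)>0$ on $(0,1)$.

Hypothesis~\ref{hyp} alone does not make $f$ one-to-one. Take $\xi_t=\eta_t+\varepsilon_t-\varepsilon_{t-1}$, where $\eta$ is the noise of Example~\ref{fgn} and $\varepsilon$ is an independent standard Gaussian white noise. Then $f'(0)=2R_\xi(1)=2^{2H}-4<0$, while $f(\theta)\ge(1-\theta^2)^{-1}\to\infty$ as $\theta\uparrow1$. In such a case our proofs apply unchanged to the inverse of $f$ on any open interval containing the true $\theta$ on which $f$ is one-to-one.
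\end{remark}

The two standard long memory noises have $R_\xi\ge0$ and therefore meet all the conditions. Simulations for both are reported in \cite[Section 5]{Lu}.

\begin{example}\label{fgn}
Fractional Gaussian noise with $H>\frac12$ has $R_\xi(k)=\frac12(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H})$. Here $c=H(2H-1)$ and $\sigma_1^2=1$.
\end{example}

\begin{example}
Gaussian ARFIMA$(0,d,0)$ noise with $0<d<\frac12$ and unit innovation variance has $R_\xi(k)=c\,\Gamma(|k|+d)/\Gamma(|k|+1-d)$, where $c=\Gamma(1-2d)/[\Gamma(d)\Gamma(1-d)]$. Here $H=d+\frac12$.
\end{example}

Below, $o_P(1)$ denotes a sequence that tends to zero in probability.

\section{Preliminary}

Convergence in law will come from the usual continuity theorem for moment generating functions \cite{Cur}. With the Cram\'er--Wold device, it takes the following form.

\begin{thm}\label{continuity}
If $W_n,W$ are random vectors in $\mathbb R^2$ and $Ee^{\langle z,W_n\rangle}\to Ee^{\langle z,W\rangle}<\infty$ for every $z\in\mathbb R^2$, then $W_n\law W$.
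\end{thm}

Define
\[
S_n=\sum_{t=1}^nY_t,\quad Q_n=\sum_{t=1}^n\big(Y_t^2-f(\theta)\big),\quad
\rho_n=\sum_{|k|<n}|R_Y(k)|,\quad T_n=\sum_{s,t=1}^nR_Y^2(s-t).
\]

\begin{lem}\label{key}
Let $a,b\in\mathbb R$ with $|a|\rho_n\le\frac14$. Then, for some $\delta$ with $|\delta|\le4|a|\rho_n$,
\[
\log Ee^{aQ_n+bS_n}=(1+\delta)\Big(a^2T_n+\frac{b^2}2E(S_n^2)\Big).
\]
\end{lem}

\begin{proof}
For $N\sim\mathcal N(0,1)$, $|x|\le\frac14$ and any $y\in\mathbb R$, completing the square gives
\begin{equation}\label{integral}
\log Ee^{x(N^2-1)+yN}
=-x-\frac12\log(1-2x)+\frac{y^2}{2(1-2x)}
=\sum_{k\ge0}(2x)^k\Big(\frac{2x^2}{k+2}+\frac{y^2}2\Big).
\end{equation}
The term $k=0$ is $x^2+y^2/2$. The other terms contribute at most $4|x|(x^2+y^2/2)$ in absolute value, since $\sum_{k\ge1}|2x|^k\le4|x|$.

Write the covariance matrix of $(Y_1,\dots,Y_n)^\top$ as $U\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. This vector has the law of $U\Lambda^{1/2}(N_1,\dots,N_n)^\top$, where the $N_j$ are independent standard normal variables. So there are real numbers $\beta_j$ such that
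\[
aQ_n+bS_n\overset{law}{=}\sum_{j=1}^n\big[a\lambda_j(N_j^2-1)+b\beta_jN_j\big],
\qquad \sum_j\lambda_j^2=T_n,\qquad \sum_j\beta_j^2=E(S_n^2).
\]
No eigenvalue exceeds the largest absolute row sum, so $0\le\lambda_j\le\rho_n$. Apply \eqref{integral} with $(x,y)=(a\lambda_j,b\beta_j)$ and sum over $j$.
\end{proof}

We shall normalize $Q_n$ by $n^\gamma$ in two ways, with limiting variance $\sigma^2$:
\begin{itemize}
\item[(A)] $\gamma=H$ and $\sigma^2=0$, for any $H\in(\frac12,1)$;
\item[(B)] $\gamma=\frac12$ and $\sigma^2=\sigma_H^2$, for $H\in(\frac12,\frac34)$.
\end{itemize}
In both cases $\gamma>2H-1$.

\begin{prop}\label{laplace}
Assume Hypothesis~\ref{hyp}. In cases {\rm(A)} and {\rm(B)}, for all $u,v\in\mathbb R$,
\[
\lim_{n\to\infty}\log E\exp\Big(u\frac{Q_n}{n^\gamma}+v\frac{S_n}{n^H}\Big)
=\frac{u^2\sigma^2}2+\frac{v^2\sigma_1^2}{2(1-\theta)^2}<\infty.
\]
\end{prop}

\begin{proof}
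There is a constant $C$ with $|R_\xi(m)|\le C(1+|m|)^{2H-2}$ for all $m$. For $k\ge1$ and $i,j\ge0$ we have $k\le(1+j)(1+|k+i-j|)$, and so $k^{2-2H}|R_\xi(k+i-j)|\le C(1+j)$. By dominated convergence,
\begin{equation}\label{covariance}
k^{2-2H}R_Y(k)=\sum_{i,j\ge0}\theta^{i+j}k^{2-2H}R_\xi(k+i-j)\longrightarrow\frac c{(1-\theta)^2},\quad k\to\infty.
\end{equation}
Since $\sum_{k=1}^nk^p\sim n^{p+1}/(p+1)$ for $p>-1$, it follows that
\[
\rho_n=O(n^{2H-1}),\qquad
E(S_n^2)=\sum_{m=1}^n\sum_{|k|<m}R_Y(k)\sim\frac{\sigma_1^2}{(1-\theta)^2}\,n^{2H}.
\]
Moreover,
\[
n^{-2\gamma}T_n=n^{1-2\gamma}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)R_Y^2(k)\longrightarrow\frac{\sigma^2}2.
\]
In case (A) this holds because $R_Y^2(k)=o(|k|^{2H-2})$, so the sum is $o(n^{2H-1})$. In case (B) it holds by monotone convergence, and the limit is finite by \eqref{covariance}, as $4H-4<-1$.

Now take $a=un^{-\gamma}$ and $b=vn^{-H}$ in Lemma~\ref{key}. Since $\gamma>2H-1$, we have $|a|\rho_n\to0$. Thus the lemma applies for all large $n$, with $\delta\to0$.
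\end{proof}

\section{Proof of the Strong Consistency}

\begin{proof}[Proof of Theorem~\ref{consistent}]
The series $\sum_{t\ge1}\theta^t|Y_t|$ has finite expectation and so converges almost surely. Hence \eqref{solution} and the identity $s_n^2=\frac1n\sum_{t=1}^n(X_t-\mu)^2-(\bar X-\mu)^2$ give, almost surely,
\begin{equation}\label{reduction}
\bar X-\mu=\frac{S_n}n+O\Big(\frac1n\Big),\qquad
s_n^2-f(\theta)=\frac{Q_n}n-(\bar X-\mu)^2+O\Big(\frac1n\Big),
\end{equation}
with random implied constants.

Let $W_n$ be either $S_n$ or $Q_n$. By Markov's inequality and case (A) of Proposition~\ref{laplace},
\[
P\big(|W_n|>2n^H\log n\big)\le n^{-2}E\big(e^{W_n/n^H}+e^{-W_n/n^H}\big)=O(n^{-2}),\quad n\to\infty.
\]
As $H<1$, the Borel--Cantelli lemma shows that $W_n/n\to0$ almost surely. By \eqref{reduction}, $\bar X\to\mu$ and $s_n^2\to f(\theta)$ almost surely. In particular $s_n^2\in J$ for all large $n$, and the theorem follows from \eqref{estimators} and the continuity of $f^{-1}$.
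\end{proof}

\section{The Asymptotic Normality}

\begin{proof}[Proof of Theorem~\ref{normal}]
In both cases (A) and (B), Proposition~\ref{laplace} and Theorem~\ref{continuity} give
\begin{equation}\label{joint}
\Big(\frac{Q_n}{n^\gamma},\frac{S_n}{n^H}\Big)\law\Big(\sigma N_1,\frac{\sigma_1}{1-\theta}N_2\Big),
\end{equation}
where $N_1,N_2$ are independent standard normal variables. By \eqref{reduction}, the sequence $n^{1-H}(\bar X-\mu)=n^{-H}S_n+o_P(1)$ is then bounded in probability. Since $\gamma>2H-1$, we get $n^{1-\gamma}(\bar X-\mu)^2=o_P(1)$, and therefore
\[
n^{1-\gamma}\big(s_n^2-f(\theta)\big)=n^{-\gamma}Q_n+o_P(1).
\]
The function $f^{-1}$ has derivative $1/f'(\theta)$ at $f(\theta)$, and $s_n^2\to f(\theta)$ almost surely. Hence
\begin{equation}\label{theta}
n^{1-\gamma}(\hat\theta_n-\theta)=\frac1{f'(\theta)}\,\frac{Q_n}{n^\gamma}+o_P(1).
\end{equation}

In case (A) we have $\sigma=0$, so \eqref{theta} shows that $n^{1-H}(\hat\theta_n-\theta)=o_P(1)$ for every $H\in(\frac12,1)$. The identity $\hat\alpha_n-\alpha=(1-\hat\theta_n)(\bar X-\mu)-\mu(\hat\theta_n-\theta)$ now yields
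\begin{equation}\label{alpha}
n^{1-H}(\hat\alpha_n-\alpha)=(1-\theta)\frac{S_n}{n^H}+o_P(1).
\end{equation}
Together with \eqref{joint}, this proves (2). When $H<\frac34$, combine \eqref{alpha} with case (B) of \eqref{joint} and \eqref{theta}. Slutsky's theorem gives (3), and (1) is its first marginal.
\end{proof}

\end{document}
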